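\documentclass[12pt,a4paper,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\NEXP}{\mathit{NEXP}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\bf\Large The Inverse Multidimensional Fractional Knapsack Problem with Unbounded Integer Modifications is NEXP-Complete under Hamming Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We study how many profits, costs and budgets of a fractional knapsack problem with several constraints have to be changed for a given fractional vector to become optimal. All data must remain positive integers, the size of a change is not bounded, and the number of constraints is part of the input. We prove that the decision version is $\NEXP$-complete. Hence, without any complexity assumption, this inverse linear programming problem is not even in $\NP$. The same holds for integer data of arbitrary sign, also when all knapsack constraints are equations. For this we show that systems of linear divisibilities over $\Z$ are $\NEXP$-complete without the order relation, which strengthens a theorem of Barros, Cadilhac and P\'erez. Finally, if a single item is required to be binary, the inverse problem becomes undecidable, already for a certain fixed number of items and constraints.

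\section{Introduction}

An inverse optimization problem asks for a cheapest change of the data that makes a given solution optimal; see the survey of Heuberger \cite{Heu}. A basic question is how much harder it can be than the forward problem. Ahuja and Orlin \cite{AO} showed that polynomial solvability is inherited when a linear objective is changed by real amounts, under the $l_1$- or $l_\infty$-norm. For mixed integer programs the corresponding decision problem is co-$\NP$-complete, by Bulut and Ralphs \cite{BR}. Integer changes of the objective were studied by Roland, Figueira and De Smet \cite{RFD} for the $\{0,1\}$ knapsack problem, and more generally by Ley and Merkert \cite{LM}.

Less is known when the constraints change too. Chan and Kaw \cite{CK} gave tractable models for recovering a real constraint matrix. Rada, Hlad\'ik and Garajov\'a \cite{RHG} let every coefficient range over a bounded real interval. They showed that deciding whether a given point can be made optimal is polynomial for inequality constraints and $\NP$-hard in general. Buchheim and Duer \cite{BD} considered parametrized objectives and right-hand sides, and all the problems in their classification lie in $\NP$.

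Nguyen and Huynh \cite{NH} introduced the inverse fractional knapsack problem. Their model has two features at once: the constraint coefficients are modified along with the profits, and all modified data must be integers. They considered one constraint, bounded modifications and the $l_1$- and $l_\infty$-norms. They mentioned the Hamming distance as another common measure, and proposed other objective functions and the mixed integer knapsack problem for further study.

We take up both proposals for problems with several constraints and unbounded modifications. In this setting the two features together make the inverse problem far harder than any of those above. Our results are as follows.
\begin{itemize}
\item It is $\NEXP$-complete to decide whether a given fractional vector can be made optimal by replacing at most $k$ profits, costs or budgets by other positive integers (Theorem \ref{thm:main}). We know of no earlier inverse linear programming problem that is provably outside $\NP$.
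\item The problem stays $\NEXP$-complete for integer data of arbitrary sign, with inequalities or with equations (Theorem \ref{thm:signed}). If each datum has a prescribed interval, possibly unbounded, then even the existence of a suitable modification is $\NEXP$-complete (Theorem \ref{thm:interval}).
\item With positive data and one binary item, the problem under Hamming distance is undecidable (Theorem \ref{thm:mixed}).
\end{itemize}

The reason is that the product of a dual multiplier $y$ and an unknown integer cost is an unknown multiple of $y$. The optimality conditions are therefore linear conditions together with divisibilities. Such systems were shown to be decidable by Bel'tyukov \cite{Bel} and Lipshitz \cite{Lip}, to be in $\NEXP$ by Lechner, Ouaknine and Worrell \cite{LOW}, and recently to be $\NEXP$-hard by Barros, Cadilhac and P\'erez \cite{BCP}. We build on the last two results.

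Two obstacles remain. First, the gadgets of \cite{BCP} use inequalities, whereas the multipliers of equations have no prescribed sign. We remove the order relation altogether (Theorem \ref{thm:pure}). The main new step is a way to guess any number of exponentially many bits by choosing just three divisors. Second, under Hamming distance any coefficient may be changed, and a row with multiplier zero imposes no divisibility. We construct instances in which the positions of all $k$ changes are forced.

Section \ref{sec:def} defines the problems and proves the upper bound. Section \ref{sec:pure} treats divisibility without order. Section \ref{sec:ham} contains the hardness results for fractional problems, and Section \ref{sec:mixed} deals with one binary item.

\section{Problem definition}\label{sec:def}

The multidimensional fractional knapsack problem with $n$ items and $m$ rows is
\begin{equation}\label{eq:K}
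\begin{split}
\max\quad &\sum_{j=1}^n p_jx_j\\
\text{s.t.}\quad &\sum_{j=1}^n c_{ij}x_j\le b_i\quad \forall i=1,\dots,m,\\
&0\le x_j\le 1\quad \forall j=1,\dots,n.
\end{split}
\end{equation}
The profits $p_j$, the costs $c_{ij}$ and the budgets $b_i$ are called the \emph{data}. We write $c_j$ for the cost vector of item $j$. A row is \emph{tight} at a point if it holds there with equality. Linear programming duality gives the following criterion for any real data.

\begin{theorem}[Optimality Criterion]\label{thm:opt}
A feasible solution $x^*$ of \eqref{eq:K} is optimal iff there is a vector $y\ge0$ such that
\begin{itemize}
\item[\rm(i)] $y_i=0$ if row $i$ is not tight at $x^*$;
\item[\rm(ii)] $y\cdot c_j\ge p_j$ if $x_j^*<1$, and $y\cdot c_j\le p_j$ if $x_j^*>0$.
\end{itemize}
If the $m$ rows are equations, the same holds without the condition $y\ge 0$. For rational data, $y$ can be chosen rational.
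\end{theorem}

We call such a $y$ a \emph{certificate}. If $0<x_j^*<1$, then (ii) is the equation $y\cdot c_j=p_j$, which we call the \emph{equation of item $j$}.

An instance of the inverse problem consists of integer data, a rational \emph{target} $x^*\in[0,1]^n$ and an integer $k$. The target need not be feasible at the outset. We ask whether $x^*$ can be made an optimal solution by changing at most $k$ of the data. The new data are denoted by $\tilde p_j,\tilde c_{ij},\tilde b_i$. We consider three versions.
\begin{itemize}
\item (IMFKP): the old and the new data are positive integers.
\item (INV$_\le$): the old and the new data are arbitrary integers.
\item (INV$_=$): as (INV$_\le$), but the $m$ rows are equations.
\end{itemize}
In the \emph{interval version} of each problem there is no $k$. Instead, every datum comes with an interval whose ends are integers or infinite, and we ask whether $x^*$ is optimal for some choice of new data in these intervals. This is the feasibility question of the inverse problem, whatever its objective function.

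A \emph{divisibility system} is a finite conjunction of conditions $f=0$, $f\ge0$ and $f\mid g$ in integer unknowns. Here $f$ and $g$ are affine forms with integer coefficients, and $f\mid g$ means that $g=qf$ for some $q\in\Z$. The system is \emph{pure} if it contains no inequality. We use the following known results.

\begin{theorem}\label{thm:known}
\begin{itemize}
\item[\rm(i)] {\rm\cite{LOW}} A solvable divisibility system of size $\lambda$ has a solution of bit length $2^{\lambda^{O(1)}}$. In particular, solvability is in $\NEXP$.
\item[\rm(ii)] {\rm\cite[Theorem 1.1 and Corollary 2.3]{BCP}} Solvability of divisibility systems is $\NEXP$-hard under polynomial-time many-one reductions.
\end{itemize}
\end{theorem}

For the upper bound we multiply each row by its multiplier, as was done for real data in \cite{RHG}.

\begin{proposition}\label{prop:upper}
{\rm(IMFKP)}, {\rm(INV$_\le$)}, {\rm(INV$_=$)} and their interval versions are in $\NEXP$.
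\end{proposition}

\pf After guessing which data may change, we are left with an interval version. Positivity is expressed by the lower bound $1$. We guess the sign $\sigma_i\in\{-1,0,1\}$ of each entry of a rational certificate, where $-1$ is allowed only for equations. Write $y_i=\sigma_i\eta_i/\eta_0$ with integers $\eta_0,\dots,\eta_m\ge1$. Besides these, we take as unknowns
\[
p'_j=\eta_0\tilde p_j,\qquad c'_{ij}=\eta_i\tilde c_{ij},\qquad b'_i=\eta_i\tilde b_i .
\]
Integrality of the new data means $\eta_0\mid p'_j$, $\eta_i\mid c'_{ij}$ and $\eta_i\mid b'_i$. Each finite bound on a datum becomes linear after multiplication by the corresponding $\eta$. Feasibility and condition (i) of Theorem \ref{thm:opt} read $\sum_j c'_{ij}x^*_j\le b'_i$, with equality if $\sigma_i\ne0$ or the row is an equation. Condition (ii) compares $\sum_i\sigma_ic'_{ij}$ with $p'_j$.

After clearing the denominators of $x^*$, this is a divisibility system of polynomial size. The answer is `yes' iff it is solvable for some guess. Now apply Theorem \ref{thm:known}(i). \epf

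If real modifications are allowed, the divisibilities disappear and the same proof gives membership in $\NP$. If all intervals are finite, the integer problem is also in $\NP$, since one can guess the new data. Our hardness results thus need both integrality and unboundedness.

\section{Divisibility systems without order}\label{sec:pure}

We first collect three small gadgets. Arguments like (i) and (ii) below are classical in this subject; compare \cite{Lip,LOW}. Part (iii) is a form of the quotient sharing used in \cite{BCP}. We write $u\prec N$ for the three conditions
\[
4\mid N,\qquad 2u+1\mid N,\qquad 4u+1\mid N .
\]

\begin{proposition}\label{prop:gadgets}
Let $u,v,w,N$ be integers.
\begin{itemize}
\item[\rm(i)] We have $u\ne0$ iff there are integers $e,h$ with $u\mid h$ and $5e+2\mid h-1$. In this case one can take $e\ge0$.
\item[\rm(ii)] If $N\ne0$ and $u\prec N$, then $\max\{1,u^2\}\le |N|/4$.
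\item[\rm(iii)] If $N\ne0$ and $u,v,w\prec N$, then $N+u\mid wN+v$ holds iff $v=wu$.
\end{itemize}
\end{proposition}

\pf (i) If $u=0$, then $h=0$ and $5e+2=\pm1$, which is impossible. If $u\neq0$, choose $e\ge0$ with $5e+2\equiv1$ modulo every prime factor of $u$ other than $5$. Then $5e+2$ is coprime to $u$, and the Chinese remainder theorem gives $h$.

(ii) The numbers $4$, $2u+1$ and $4u+1$ are pairwise coprime, so their product divides $N$. The last two have absolute value at least $\max\{1,|u|\}$.

(iii) We have $wN+v=w(N+u)+(v-wu)$. By (ii), each of $|u|$, $|v|$ and $|wu|$ is at most $|N|/4$. Hence $|v-wu|\le|N|/2<|N+u|$, and the claim follows. \epf

By (i), we may use conditions $u\ne0$ in a pure system. By (iii), we can multiply by $w$ as soon as we have two unknowns with values $N$ and $wN$ for a suitable large $N$. We next describe numbers $w$ for which such a pair can be produced.

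A \emph{program} of length $T$ starts with $w_1=1$. For each $\ell=1,\dots,T-1$ it has one instruction of the following kinds, where $a,b\le\ell$:
\[
w_{\ell+1}=w_a\pm w_b,\qquad w_{\ell+1}=w_aw_b,\qquad w_{\ell+1}\text{ is a divisor of }w_a .
\]
A \emph{run} is a sequence of integers $w_1,\dots,w_T$ that obeys the instructions and has $w_a\ne0$ in each divisor instruction. The run is \emph{positive} if all its terms are positive.

\begin{proposition}\label{prop:program}
Given a program, one can construct in polynomial time a pure system whose unknowns include $w_1,\dots,w_T$ and whose coefficients and constants have absolute value at most $5$, such that the following hold.
\begin{itemize}
\item[\rm(a)] Every positive run extends to a solution in which the left side of every divisibility is positive.
\item[\rm(b)] In every integer solution, $w_1,\dots,w_T$ is a run.
\end{itemize}
\end{proposition}

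\pf For $\ell=1,\dots,T$ we introduce the unknowns $N_\ell,V_{\ell,1},\dots,V_{\ell,\ell}$ of \emph{level} $\ell$. We require $N_\ell\ne0$. We also require $u\prec N_\ell$ whenever $u$ is one of $w_1,\dots,w_T$ or an unknown of level $\ell+1$. Let $D_\ell(a;u,v)$ denote the condition
\[
N_\ell+u\mid V_{\ell,a}+v .
\]
We impose $w_1=1$ and $V_{1,1}=N_1$. For all $a\le\ell<T$ we impose
\begin{equation}\label{eq:transfer}
D_\ell(a;N_{\ell+1},V_{\ell+1,a}).
\end{equation}
The instruction for $w_{\ell+1}$ contributes the following conditions.
\begin{itemize}
\item For a sum or difference: $w_{\ell+1}=w_a\pm w_b$ and $V_{\ell+1,\ell+1}=V_{\ell+1,a}\pm V_{\ell+1,b}$.
\item For a product: $D_\ell(a;w_b,w_{\ell+1})$ and $D_\ell(a;V_{\ell+1,b},V_{\ell+1,\ell+1})$.
\item For a divisor: $w_a\ne0$ and
\[
N_{\ell+1}\mid V_{\ell+1,\ell+1},\quad V_{\ell+1,\ell+1}\mid V_{\ell+1,a},\quad N_{\ell+1}+1\mid V_{\ell+1,\ell+1}+w_{\ell+1}.
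\]
\end{itemize}

(a) Given a positive run, we treat the levels in the order $T,T-1,\dots,1$. We take for $N_\ell$ a positive common multiple of all left sides in the conditions $u\prec N_\ell$. These are positive numbers that are already known. Then we set $V_{\ell,a}=w_aN_\ell$. All the conditions above hold by substitution. The conditions of the form $u\neq0$ concern positive numbers, so by Proposition \ref{prop:gadgets}(i) their left sides can be made positive as well.

(b) We prove by induction on $\ell$ that $w_1,\dots,w_\ell$ obey their instructions and that $V_{\ell,a}=w_aN_\ell$ for all $a\le\ell$. This holds for $\ell=1$. Assume that it holds for $\ell$. By Proposition \ref{prop:gadgets}(iii), each condition $D_\ell(a;u,v)$ in the system then says that $v=w_au$. So \eqref{eq:transfer} gives $V_{\ell+1,a}=w_aN_{\ell+1}$ for $a\le\ell$. This also settles the cases of a sum, a difference and a product.

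For a divisor instruction, write $N=N_{\ell+1}$. The first divisibility gives $V_{\ell+1,\ell+1}=qN$ for an integer $q$. The second gives $q\mid w_a$, and therefore $|q|\le|w_a|\le|N|/4$. The third gives $N+1\mid w_{\ell+1}-q$. As $|N|\ge 4$, we have $|w_{\ell+1}-q|\le|N|/2<|N+1|$. Hence $w_{\ell+1}=q$, which completes the induction. \epf

A program has no instruction for choosing a number from an interval. The next result shows that three divisor instructions can replace it.

\begin{proposition}\label{prop:guess}
Let $r\ge1$, let $K$ be the product of the first $r+1$ odd primes, and let $P=2^K-1$. For every integer $\xi$ with $1\le\xi\le2^{2^r}$ there are positive divisors $\delta>\delta'$ of $P$ such that $\xi\mid\delta-\delta'$.
\end{proposition}

\pf By Zsigmondy's theorem \cite{Zs}, for each integer $q>1$ with $q\ne6$ there is a prime modulo which $2$ has order exactly $q$. If $q\mid K$, this prime divides $P$. The number $K$ has $2^{r+1}-1>2^r$ divisors greater than $1$, all of them odd. So $P$ has more than $2^r$ distinct prime factors, and thus more than $2^{2^r}$ positive divisors. Two of these are congruent modulo $\xi$. \epf

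By repeated squaring, a program of length $O(\log K)=O(r\log (r+1))$ computes $P$ with positive intermediate values. We can now remove the order relation.

\begin{theorem}\label{thm:pure}
Given a divisibility system $\Phi$, one can construct in polynomial time a pure system $\Psi$, with coefficients and constants of absolute value at most $5$, such that the following hold.
\begin{itemize}
\item[\rm(a)] If $\Phi$ is solvable, then $\Psi$ has a solution in which the left side of every divisibility is positive.
\item[\rm(b)] If $\Psi$ has any integer solution, then $\Phi$ is solvable.
\end{itemize}
In particular, solvability of pure systems over $\Z$ is $\NEXP$-complete.
\end{theorem}

\pf Using new unknowns, replace each condition $f\mid g$ of $\Phi$ by $g=qf$, and each condition $f\ge0$ by $f=z_1^2+z_2^2+z_3^2+z_4^2$. Then write every unknown as the difference of two new ones. Expand, move the terms with negative coefficients to the other side, and add $1$ to both sides. We obtain equations
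\begin{equation}\label{eq:poly}
F_e(\xi)=F'_e(\xi),\qquad e=1,\dots,E,
\end{equation}
between nonzero polynomials of degree at most two with nonnegative integer coefficients.

Any integer solution of \eqref{eq:poly} gives a solution of $\Phi$. Conversely, suppose that $\Phi$ is solvable, and take a solution as in Theorem \ref{thm:known}(i). The quotients can be chosen with $|q|\le|g|$, and Lagrange's four-square theorem supplies the $z_i$ with $|z_i|\le f$. Hence \eqref{eq:poly} has a solution with $1\le\xi_i\le2^{2^r}$ for all $i$, where $r$ is a fixed polynomial in the size of $\Phi$.

Consider the following program. It computes the number $P$ of Proposition \ref{prop:guess}. For each $i$ it chooses two divisors of $P$, subtracts one from the other, and chooses a divisor $\xi_i$ of the difference. Finally, it computes all $F_e(\xi)$ and $F'_e(\xi)$ by additions and multiplications, building their nonzero coefficients from $1$ by doubling and adding. The program has polynomial length.

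Let $\Psi$ be the pure system of this program from Proposition \ref{prop:program}, together with the linear equations that equate the two terms holding $F_e(\xi)$ and $F'_e(\xi)$, for each $e$. If $\Phi$ is solvable, Proposition \ref{prop:guess} gives a positive run that satisfies these equations. This proves (a). Any solution of $\Psi$ contains a run, and its terms $\xi_i$ solve \eqref{eq:poly}. This proves (b). The last statement follows from Theorem \ref{thm:known}. \epf

We restate this result in a form that resembles the equations of the items. A \emph{quotient system} $Q$ has real unknowns $y_1,\dots,y_s$ and integer unknowns $t_1,\dots,t_d$, where $d<s$. It consists of linear equations $L(y)=0$ and of the equations
\begin{equation}\label{eq:quot}
t_iy_i=G_i(y),\qquad i=1,\dots,d .
\end{equation}
Here the $L$ and $G_i$ are affine forms with integer coefficients. We call $y_1,\dots,y_d$ the \emph{pivots} and make two requirements. No $G_i$ contains a pivot. For each pivot $y_i$, one of the linear equations is
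\begin{equation}\label{eq:pivot}
y_i=1+y_{i'}\qquad\text{for some } i'>d .
\end{equation}

\begin{proposition}\label{prop:quot}
Given a divisibility system $\Phi$, one can construct in polynomial time a quotient system $Q$, with coefficients and constants bounded by an absolute constant, such that the following hold.
\begin{itemize}
\item[\rm(a)] If $\Phi$ is solvable, then $Q$ has a solution with $y\ge0$ and $t\ge0$.
\item[\rm(b)] If $Q$ has a solution in $\mathbb R^s\times\Z^d$, then $\Phi$ is solvable.
\end{itemize}
\end{proposition}

\pf Take $\Psi$ from Theorem \ref{thm:pure}. For each unknown $u$ of $\Psi$, add the condition $1\mid u$, and substitute $u=u^+-u^-$ with real unknowns $u^+,u^-$. Keep the linear equations. For each divisibility $f\mid g$, introduce two pivots $y_i,y_{i+1}$ and a real unknown $v$, and replace the divisibility by
\[
y_i=f,\qquad y_{i+1}=f,\qquad t_iy_i=v,\qquad t_{i+1}y_{i+1}=v+g .
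\]
Finally, add \eqref{eq:pivot} for each pivot, with a new unknown $y_{i'}$.

For (a), take a solution of $\Psi$ with all $f\ge1$, and choose $u^\pm\ge0$, $t_i=|g|$ and $t_{i+1}=|g|+g/f$. For (b), the displayed equations imply $g=(t_{i+1}-t_i)f$. Hence all $u$ are integers and solve $\Psi$. \epf

In particular, given a system of linear equations with integer coefficients, some of which are left blank, it is $\NEXP$-hard to decide whether the blanks can be filled with integers so that the system has a real solution.

\section{The problem under Hamming distance}\label{sec:ham}

In the instances for Hamming distance, every item $j$ has a prime $\pi_j$ and the target value $x_j^*=1/\pi_j$. The following observation lets us force a change of a chosen cost.

\begin{proposition}\label{prop:prime}
Suppose that no item other than $j$ has the prime $\pi_j$. If row $i$ is tight at $x^*$ for integer data $\tilde c,\tilde b$, then $\pi_j\mid\tilde c_{ij}$.
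\end{proposition}

\pf Multiply the equation $\sum_h\tilde c_{ih}/\pi_h=\tilde b_i$ by the product of the distinct primes that occur, and reduce modulo $\pi_j$. \epf

Given a quotient system $Q$, we construct an instance $I(Q)$ of (IMFKP). Its rows are numbered $0,1,\dots,s+3$. For an affine form $L$ in $y_1,\dots,y_s$, let $L^0$ be the linear form obtained by multiplying its constant term by $y_0$. Let $\mathcal L$ consist of the forms $L^0$ for all linear equations $L=0$ of $Q$, and of the three forms
\[
0,\qquad y_{s+1}-y_0-1,\qquad 2y_{s+2}-y_{s+1}.
\]
Let $M\ge3$ be the least integer that exceeds the absolute values of all coefficients and constants in $\mathcal L$ and in the $G_i$. We say that item $j$ \emph{represents} the form $a\cdot y-\rho$ if
\[
c_{ij}=\pi_j(M+a_i)\ \text{ for all rows } i,\qquad p_j=\pi_j(2M+\rho).
\]
These data are positive integers. For an item that represents the zero form, the equation of the item is
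\begin{equation}\label{eq:sum}
y_0+y_1+\dots+y_{s+3}=2 .
\end{equation}
Under \eqref{eq:sum}, the equation of an item that represents $a\cdot y-\rho$ is $a\cdot y=\rho$.

Set $k:=4d+3$. The instance is as follows, where some data are \emph{marked}.
\begin{itemize}
\item For each form in $\mathcal L$ there are $k+1$ \emph{plain items} that represent it. Their prime is $2$.
\item For each $i=1,\dots,d$ there is a \emph{quotient item}. We let it represent $-G_i^0$, and then raise its cost in row $i$ from $\pi_jM$ to $\pi_jM+1$. This cost is marked.
\item There are $d+1$ \emph{guard items}. We let each represent $y_{s+2}$, then raise its cost in row $s+1$ from $\pi_jM$ to $\pi_jM+1$, and replace its profit by $1$. This cost and this profit are marked.
\item The quotient and guard items receive the first $2d+1$ odd primes, one each.
\item The budgets of the rows $1,\dots,d$ and $s+1$ equal $1$ and are marked. Every other row has the budget $b_i:=\sum_jc_{ij}x_j^*$, which is a positive integer.
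\end{itemize}
The number of marked data is $d+2(d+1)+(d+1)=k$. The marks serve only the analysis and are not part of the instance.

\begin{proposition}\label{prop:complete}
Let $t\in\Z^d$ with $t\ge0$, and let $Y$ be a finite set of vectors $\hat y\ge0$ such that $(\hat y,t)$ solves $Q$. Then the marked data of $I(Q)$ can be given positive integer values such that all rows are tight at $x^*$ and the following holds. For each $\hat y\in Y$ there is a vector $y\ge0$ that satisfies the equations of all items, and for which $(y_1,\dots,y_s)$ is a positive multiple of $\hat y$.
\end{proposition}

\pf Let $U$ be a large odd integer. Give the $i$-th quotient item the marked cost $\pi_j(M+t_i)$. Give each guard item the marked cost $\pi_j(M+\frac{U-1}{2})$ and the profit $\pi_j(2M+\frac{U+1}{2})$. Now every cost is a positive multiple of the prime of its item. So we can choose positive integers for the marked budgets that make their rows tight. The other rows are unchanged and tight.

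For $\hat y\in Y$, set
\[
y_0=\frac1U,\qquad (y_1,\dots,y_s)=\frac{\hat y}{U},\qquad y_{s+1}=\frac{U+1}{U},\qquad y_{s+2}=\frac{U+1}{2U},
\]
and define $y_{s+3}$ by \eqref{eq:sum}. As $U$ grows, $y_{s+3}$ tends to $1/2$. So one large $U$ gives $y\ge0$ for all $\hat y\in Y$.

All forms in $\mathcal L$ vanish at $y$, which gives the equations of the plain items. The equation of the $i$-th quotient item is $t_iy_i=G_i^0(y)$, and it follows from \eqref{eq:quot}. The equation of a guard item is $y_{s+2}+\frac{U-1}{2}y_{s+1}=\frac{U+1}{2}$. It holds because its left side equals $Uy_{s+2}$. \epf

\begin{proposition}\label{prop:rigid}
Take $I(Q)$, with any positive integers in place of its unmarked budgets. Suppose that $x^*$ becomes optimal after at most $k$ data are changed to other positive integers. Then the following hold.
\begin{itemize}
\item[\rm(i)] The changed data are exactly the marked ones, and the rows $1,\dots,d$ and $s+1$ are tight at $x^*$.
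\item[\rm(ii)] The marked cost of the $i$-th quotient item becomes $\pi_j(M+t_i)$ for an integer $t_i$. Every $y\ge0$ that satisfies the equations of all modified items has $y_0>0$, and $\big((y_1,\dots,y_s)/y_0,\;t\big)$ solves $Q$.
\end{itemize}
\end{proposition}

\pf Let $y$ be a certificate. Since $0<x_j^*<1$ for all $j$, it satisfies the equations of all modified items. For each form in $\mathcal L$, at least one of its $k+1$ items is unchanged. Hence \eqref{eq:sum} holds, and all forms in $\mathcal L$ vanish at $y$. We first find $3(d+1)$ changes.
\begin{itemize}
\item All new costs are at least $1$, so feasibility gives $\tilde b_i\ge\sum_jx_j^*\ge(k+1)/2>1$. Thus the $d+1$ marked budgets are changed.
\item Likewise, $\tilde p_j=y\cdot\tilde c_j\ge2$ by \eqref{eq:sum}. Thus the $d+1$ marked profits are changed.
\item We have $y_{s+1}=1+y_0>0$, so row $s+1$ is tight. By Proposition \ref{prop:prime}, the marked cost of each guard item has become a multiple of its prime. Thus these $d+1$ costs are changed.
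\end{itemize}
At most $d$ further changes exist. So some guard item $j$ has no change apart from its two marked data. Write its marked cost as $\pi_j(M+\tau)$ with $\tau\in\Z$. Its equation is
\[
\pi_j\,(2M+y_{s+2}+\tau y_{s+1})=\tilde p_j .
\]
If $y_0=0$, then $y_{s+1}=1$ and $y_{s+2}=1/2$. As $\pi_j$ is odd, the left side would not be an integer. Hence $y_0>0$.

The homogeneous form of \eqref{eq:pivot} now gives $y_i\ge y_0>0$ for $i=1,\dots,d$. So these rows are tight. By Proposition \ref{prop:prime}, the marked cost of each quotient item is changed to a multiple $\pi_j(M+t_i)$ of its prime. We have found all $k$ changes, and (i) follows.

For (ii), let $y\ge0$ be any vector that satisfies the equations of all modified items. The plain items give \eqref{eq:sum} and the vanishing of $\mathcal L$. A guard item gives $y_0>0$ as before. The quotient items give $t_iy_i=G_i^0(y)$. It remains to divide by $y_0$. \epf

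These two propositions give our main result.

\begin{theorem}\label{thm:main}
{\rm(IMFKP)} is $\NEXP$-complete under polynomial-time many-one reductions, even if all numbers in the input are written in unary. In particular, it is not in $\NP$ and has no polynomial-time algorithm.
\end{theorem}

\pf Membership is Proposition \ref{prop:upper}. Given a divisibility system $\Phi$, we construct $Q$ by Proposition \ref{prop:quot} and then $I(Q)$. Here $M$ is bounded by a constant, so all numbers in $I(Q)$ are polynomially bounded.

If $\Phi$ is solvable, then Propositions \ref{prop:quot}(a) and \ref{prop:complete} provide at most $k$ changes and a certificate. So the answer to $I(Q)$ is `yes'. Conversely, if the answer is `yes', then $Q$ has a solution by Proposition \ref{prop:rigid}, and $\Phi$ is solvable by Proposition \ref{prop:quot}(b). Hardness follows from Theorem \ref{thm:known}(ii). Finally, $\NP\ne\NEXP$ by the nondeterministic time hierarchy theorem. \epf

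The next example shows that the new data may need exponentially many digits.

\begin{example}\rm
Take the program that computes $2=1+1$ and then squares $r$ times. Apply Proposition \ref{prop:program} to it, and turn the pure system into a quotient system $Q$ as in the proof of Proposition \ref{prop:quot}. The instance $I(Q)$ has size polynomial in $r$, even in unary. By Propositions \ref{prop:complete} and \ref{prop:rigid}, the least number of changes is exactly $k$.

In any modification with $k$ changes, the two pivots of the condition $1\mid w_T$ give $t_{i+1}-t_i=w_T=2^{2^r}$. Since costs are positive, $M+t_i\ge1$. So the marked cost in row $i+1$ exceeds $2^{2^r}$ in every optimal modification.
\end{example}

We turn to data of arbitrary sign. For (INV$_=$) with a target in $(0,1)^n$, optimality only means that $x^*$ solves the equations and that $\tilde p$ lies in the row space of $\tilde c$. No inequality is involved, and here we need Theorem \ref{thm:pure} in full.

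\begin{theorem}\label{thm:signed}
{\rm(INV$_\le$)} and {\rm(INV$_=$)} are $\NEXP$-complete.
\end{theorem}

\pf Membership is Proposition \ref{prop:upper}. Given $\Phi$, take $Q$ from Proposition \ref{prop:quot} and set $k:=2d$. We use one instance, with rows $1,\dots,s$, for both problems. In this proof, item $j$ represents $a\cdot y-\rho$ if $c_j=\pi_ja$ and $p_j=\pi_j\rho$.
\begin{itemize}
\item For each linear equation $L=0$ of $Q$ there are $k+1$ items that represent $L$, with prime $2$.
\item For each $i\le d$ there are two items that represent $-G_i$ and $G_i$. These $2d$ items receive the first $2d$ odd primes, one each. In both items of the pair we replace the cost $0$ in row $i$ by $1$ and mark it.
\item The budget $b_i$ is the sum of $c_{ij}x_j^*$ over the unmarked costs of row $i$. It is an integer.
\end{itemize}

Assume that $\Phi$ is solvable, and let $(y,t)$ solve $Q$ with $y\ge0$. If $j,j'$ are the items for $-G_i,G_i$, we change their marked costs to $\pi_jt_i$ and $-\pi_{j'}t_i$. Their contributions to row $i$ cancel, so all rows are tight. The vector $y$ satisfies the equations of all items. Hence the answer is `yes' for both problems.

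Conversely, assume that at most $k$ changes make $x^*$ optimal, and let $y$ be a certificate. Each linear equation of $Q$ has an unchanged item, so $y$ satisfies it. The rows $1,\dots,d$ are tight. For (INV$_=$) this follows from feasibility, and for (INV$_\le$) it follows from $y\ge0$ and \eqref{eq:pivot}. By Proposition \ref{prop:prime}, all $2d$ marked costs have been changed to multiples of their primes. So nothing else is changed. The equation of the item for $-G_i$ now reads $t_iy_i=G_i(y)$ for an integer $t_i$. By Proposition \ref{prop:quot}(b), $\Phi$ is solvable. \epf

When the modifications have prescribed ranges, as in \cite{NH}, but some ranges are infinite, the hardness does not depend on the objective function.

\begin{theorem}\label{thm:interval}
The interval versions of {\rm(IMFKP)}, {\rm(INV$_\le$)} and {\rm(INV$_=$)} are $\NEXP$-complete. For the last two, this holds even if $x^*=(1,\dots,1)$ and all profits and budgets are fixed.
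\end{theorem}

\pf Membership is Proposition \ref{prop:upper}. For (IMFKP), fix the unmarked data of $I(Q)$ and give the marked data the interval $[1,\infty)$. Every choice has at most $k$ changes, so the proof of Theorem \ref{thm:main} applies.

For the other two problems, we use the representation of the preceding proof with every $\pi_j$ replaced by $1$. Take items for $L$ and $-L$ for each linear equation of $Q$, and items for $-G_i$ and $G_i$ for each $i\le d$. All budgets are $0$ and $x^*=(1,\dots,1)$. The costs of the items for $\mp G_i$ in row $i$ may be any integers, and all other data are fixed.

A solution of $Q$ with $y\ge 0$ gives a `yes' answer, by choosing the free costs $t_i$ and $-t_i$. Conversely, a certificate satisfies $y\cdot\tilde c_j\le\tilde p_j$ for all $j$. The pair for $\pm L$ therefore gives $L(y)=0$. As before, the rows $1,\dots,d$ are tight, so the two free costs in row $i$ are opposite numbers $t_i,-t_i$. The corresponding pair gives $t_iy_i=G_i(y)$. \epf

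\section{The problem with one binary item}\label{sec:mixed}

We add to \eqref{eq:K} one item $\star$ whose variable must satisfy $x_\star\in\{0,1\}$. As in (IMFKP), all data are positive integers, and we ask whether changing at most $k$ of them to other positive integers makes the target optimal. We call this the inverse mixed integer knapsack problem (IMIKP). Its forward problem is still polynomially solvable, as it amounts to two linear programs. However, the certificates of these two programs share the same unknown costs, and this allows us to multiply without any bound.

We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} in the following form. There is a fixed finite system $S$ of equations of the kinds $u_a=1$, $u_a+u_b=u_c$ and $u_au_b=u_c$ for which it is undecidable, given an integer $\nu\ge0$, whether $S$ has a solution in nonnegative integers with $u_1=\nu$.

\begin{theorem}\label{thm:mixed}
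{\rm(IMIKP)} is undecidable. This holds already for certain fixed values of $m$, $n$ and $k$ and a fixed target.
\end{theorem}

\pf Given $\nu$, we first build a quotient system $Q_\nu$. Its real unknowns include the $u_a$, and its linear equations include those of $S$ and $u_1=\nu$.
\begin{itemize}
\item For each $u_a$ we add a pivot $y_i$, an unknown $y_{i'}$ and the equations $y_{i'}=0$, $y_i=1+y_{i'}$ and $t_iy_i=u_a$.
\item For each equation $u_au_b=u_c$ of $S$ we add a pivot $y_i$, four unknowns $\alpha,\alpha',\beta,\beta'$ and the equations
\begin{equation}\label{eq:mult}
\alpha+\beta=u_a,\qquad \alpha'+\beta'=u_c,\qquad y_i=1+\beta,\qquad t_iy_i=u_b+\beta' .
\end{equation}
\end{itemize}
Let $R_0$ be the set of indices of all the unknowns $\beta,\beta'$, and let $R_1$ be that of all the $\alpha,\alpha'$. A \emph{double solution} consists of $t\in\Z^d$ and vectors $\hat y^{(0)},\hat y^{(1)}\ge0$ such that, for $e=0,1$, the pair $(\hat y^{(e)},t)$ solves $Q_\nu$ and $\hat y^{(e)}$ vanishes on $R_e$.

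In a double solution, each $u_a$ equals an entry of $t$. So it has the same nonnegative integer value in both vectors. For $\hat y^{(0)}$, the equations \eqref{eq:mult} give $t_i=u_b$. For $\hat y^{(1)}$, they give $t_i(1+u_a)=u_b+u_c$. Hence $u_au_b=u_c$, and $u$ solves $S$. Conversely, a solution of $S$ with $u_1=\nu$ gives a double solution with $t\ge0$. In \eqref{eq:mult} we take $t_i=u_b$, and we let $(\alpha,\alpha',\beta,\beta')$ be $(u_a,u_c,0,0)$ in $\hat y^{(0)}$ and $(0,0,u_a,u_c)$ in $\hat y^{(1)}$.

We now obtain an instance of (IMIKP) from $I(Q_\nu)$, keeping the same $k$. Note that the rows in $R_0\cup R_1$ contain no marked data.
\begin{itemize}
\item Raise the budget of every row in $R_0$ by $1$.
\item Add the binary item $\star$ with profit $2M$. Its cost is $M+1$ in the rows of $R_0$, $M-1$ in the rows of $R_1$, and $M$ in all other rows.
\item The target is $(x^*,0)$, that is, $x_\star=0$.
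\end{itemize}
The numbers $m,n,k$ and the target do not depend on $\nu$.

Let $x'$ be obtained from $x^*$ by lowering two items that represent the zero form from $1/2$ to $1/4$. Each of them has cost $2M$ in every row and profit $4M$. Suppose that these two items and $\star$ are unchanged. Then passing from $(x^*,0)$ to $(x',1)$ preserves the total profit. It raises the left side by $1$ in the rows of $R_0$, lowers it by $1$ in the rows of $R_1$, and preserves it in the other rows. Consequently, if only marked data are changed and the rows with marked budgets are tight at $(x^*,0)$, then the following holds.
\begin{itemize}
\item[$(\ast)$] The points $(x^*,0)$ and $(x',1)$ are feasible and have the same profit. The rows that are not tight are exactly $R_0$ at the first point and exactly $R_1$ at the second.
\end{itemize}

Assume that $S$ has a solution with $u_1=\nu$. Choose the marked data by Proposition \ref{prop:complete}, with $Y=\{\hat y^{(0)},\hat y^{(1)}\}$. Then $(\ast)$ holds. We obtain two nonnegative vectors that satisfy the equations of all fractional items and vanish on $R_0$ and on $R_1$, respectively. By Theorem \ref{thm:opt}, $x^*$ is optimal in the linear program with $x_\star=0$, and $x'$ is optimal in the one with $x_\star=1$. The two total profits agree, so the answer is `yes'.

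Conversely, assume that at most $k$ changes make $(x^*,0)$ optimal. Then $x^*$ is optimal in the linear program with $x_\star=0$. By Proposition \ref{prop:rigid}(i), all $k$ changes are spent on the marked data, and the rows with marked budgets are tight. In particular, item $\star$ is unchanged and $(\ast)$ holds. Hence $(x',1)$ is optimal as well.

All entries of $x^*$ and $x'$ lie strictly between $0$ and $1$. So the certificates of the two linear programs satisfy the equations of all fractional items. They vanish on $R_0$ and on $R_1$, respectively. By Proposition \ref{prop:rigid}(ii), they yield solutions of $Q_\nu$ with the same $t$, that is, a double solution. Thus $S$ has a solution with $u_1=\nu$. \epf

\section{Conclusions}

We determined the complexity of the inverse multidimensional fractional knapsack problem under Hamming distance, when profits, costs and budgets may be replaced by arbitrary positive integers. It is $\NEXP$-complete, and one binary item makes it undecidable. For data of arbitrary sign, $\NEXP$-completeness holds even for equality constraints, because divisibility systems are already $\NEXP$-hard without order.

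Our instances with positive data have fractional targets and several rows, and their budgets are modified. The results therefore do not cover the bounded one-row model of \cite{NH}, whose decision version is in $\NP$. We leave open whether (IMFKP) is in $\NP$ for every fixed number of rows, and how many rows are needed for (IMIKP) to be undecidable.

\begin{thebibliography}{99}

\bibitem{AO} R. K. Ahuja and J. B. Orlin, Inverse optimization, \emph{Operations Research} 49 (2001), 771--783.

\bibitem{BCP} I. Barros, M. Cadilhac and G. A. P\'erez, NEXP-completeness of existential Presburger arithmetic with divisibility, arXiv:2606.14167 (2026).

\bibitem{Bel} A. P. Bel'tyukov, Decidability of the universal theory of natural numbers with addition and divisibility, \emph{Journal of Soviet Mathematics} 14 (1980), 1436--1444.

\bibitem{BD} C. Buchheim and L. T. Duer, On the feasibility of generalized inverse linear programs, arXiv:2511.04549 (2025).

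\bibitem{BR} A. Bulut and T. K. Ralphs, On the complexity of inverse mixed integer linear optimization, \emph{SIAM Journal on Optimization} 31 (2021), 3014--3043.

\bibitem{CK} T. C. Y. Chan and N. Kaw, Inverse optimization for the recovery of constraint parameters, \emph{European Journal of Operational Research} 282 (2020), 415--427.

\bibitem{Heu} C. Heuberger, Inverse combinatorial optimization: a survey on problems, methods, and results, \emph{Journal of Combinatorial Optimization} 8 (2004), 329--361.

\bibitem{LOW} A. Lechner, J. Ouaknine and J. Worrell, On the complexity of linear arithmetic with divisibility, \emph{Proceedings of LICS 2015}, 667--676.

\bibitem{LM} E. Ley and M. Merkert, Integral inverse optimization problems, preprint, Optimization Online (2026).

\bibitem{Lip} L. Lipshitz, The Diophantine problem for addition and divisibility, \emph{Transactions of the American Mathematical Society} 235 (1978), 271--283.

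\bibitem{Mat} Yu. V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{NH} Kien Trung Nguyen and Huynh Duc Quoc, Inverse fractional knapsack problem with profits and costs modification, arXiv:1704.00145 (2017).

\bibitem{RHG} M. Rada, M. Hlad\'ik and E. Garajov\'a, Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomial cases, arXiv:1712.00350.

\bibitem{RFD} J. Roland, J. R. Figueira and Y. De Smet, The inverse $\{0,1\}$-knapsack problem: theory, algorithms and computational experiments, \emph{Discrete Optimization} 10 (2013), 181--192.

\bibitem{Zs} K. Zsigmondy, Zur Theorie der Potenzreste, \emph{Monatshefte f\"ur Mathematik und Physik} 3 (1892), 265--284.

\end{thebibliography}

\end{document}
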